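# When is Cluster BP asymptotically exact?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when Sato's *Cluster BP* can approximate Ising models to any prescribed error per variable with clusters of bounded size. We treat graphs of bounded degree and two kinds of models: ferromagnets with nonnegative fields at any temperature, and weakly coupled models with arbitrary signs. The answer is the same for both and does not depend on the temperature: almost all short cycles must stay closed when the cluster graph is unrolled into a tree. Regular hyperbolic lattices of growing injectivity radius meet this condition. Two-dimensional homology obstructs it. A product of two graph classes meets it if and only if both classes do and one of them is hyperfinite. We also give a polynomial-time construction of a cluster graph for every set of clusters that has one.

## 1 Introduction

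Loopy BP (belief propagation) is exact on trees. For Ising ferromagnets it remains asymptotically exact on graphs with few short cycles, at every temperature [4]. Where short cycles abound, one turns to Kikuchi approximations and generalized BP [21]. Sato [18] proposed a middle course, *Cluster BP*, which keeps the sum-product rule but passes messages between clusters of variables. He left open how to construct cluster graphs efficiently and how to weigh the simplicity of the algorithm against its accuracy.

Behind the second question lies a more basic one. Can larger clusters always make up for the simple update rule? Precisely, given a class of graphs and $\varepsilon>0$, is there a cluster size, independent of the graph, that gives error at most $\varepsilon$ per variable?

We answer this for Ising models on graphs of bounded degree. A cluster graph unrolls into a junction tree of a cover of the original graph, and we call a cycle *captured* if it stays closed in that cover. Our results are as follows.

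- For ferromagnets with nonnegative fields, the free energy error is bounded above and below in terms of the number of short uncaptured cycles. This gives a necessary and sufficient condition, *unrollability*, for bounded clusters to suffice. Success for one homogeneous ferromagnet at one temperature implies success at all temperatures, and for all weakly coupled Ising models (Theorem 4.3).
- Regular hyperbolic lattices of growing injectivity radius are unrollable, although they are full of short cycles and cannot be cheaply cut into small pieces (Proposition 5.2).
- In a two-dimensional complex that is acyclic on the scale of the clusters, the number of uncaptured cells is at least the second Betti number (Theorem 5.3). This leads to a complete answer for products of graph classes (Theorem 5.5). For products of regular graphs of large girth it also gives the leading high-temperature term of the unavoidable error (Corollary 5.6).

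After fixing notation, we construct cluster graphs and their covers. We then estimate the error, and finally examine which graphs are unrollable.

## 2 Preliminaries

### 2.1 Ising models

Let $G=(V,E)$ be a simple graph with $n$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. We write $B_r(i)$ for the subgraph induced on the ball of radius $r$ about $i$. It has at most $\Delta^{r+1}$ vertices. Each vertex lies on at most $\Delta^\ell$ cycles of length at most $\ell$.

An *Ising model* is a distribution
$$p(x)=\frac1Z\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big),\qquad x\in\{\pm1\}^V .$$
Its set $\mathbf P$ of potential clusters consists of all singletons and all edges. The *magnetization* $m_i$ is the mean of $x_i$. The model is a *ferromagnet* if all $J_{ij}\ge0$.

We use three known inequalities.

- **Griffiths** [7]. In a ferromagnet with nonnegative fields, the mean of any product of spins is nonnegative, and is nondecreasing in every coupling and field.
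- **GHS** [12]. In such a model, $\partial^2m_i/\partial h_j\partial h_k\le0$.
- **Ruozzi** [17]. For $x=(x^1,\dots,x^M)$ with $x^a\in\{\pm1\}^W$, let $z^a(x)$ be the vector of coordinatewise $a$-th largest entries. Suppose $g\ge0$ is log-supermodular, $f_1,\dots,f_M\ge0$, and $g(x)\le\prod_af_a(z^a(x))$ for all $x$. Then $\sum_xg(x)\le\prod_a\sum_yf_a(y)$.

Log-supermodular means $g(x)g(y)\le g(x\vee y)g(x\wedge y)$. Ferromagnetic weights with arbitrary fields have this property, and summing out variables preserves it [1].

The next argument is due to Dembo and Montanari [4], who applied it to trees.

**Proposition 2.1**
*Suppose $0\le J_{ij}\le J_1$ and all fields are at least $h_0>0$. Let $m_i^{(r)}$ be the magnetization of $i$ in the model restricted to $B_r(i)$. For $r\ge1$,*
$$0\le m_i-m_i^{(r)}\le \frac{\Delta J_1}{h_0r}.$$

(Proof) The first inequality is Griffiths'. For $1\le s\le r$, let $u(t)$ be the magnetization of $i$ in $B_s(i)$ after adding $t\ge-h_0$ to the fields at distance $s$. By GHS, $u$ is concave. By Griffiths, $m_i\le u(\Delta J_1)$ and $u(-h_0)\ge m_i^{(s-1)}$. Hence
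$$m_i-m_i^{(r)}\le u(\Delta J_1)-u(0)\le\frac{\Delta J_1}{h_0}\big(m_i^{(s)}-m_i^{(s-1)}\big).$$
Sum over $s$. Q.E.D.

### 2.2 Cluster BP

We speak of *nodes* and *links* in a cluster graph, reserving vertices and edges for $G$. A *cluster graph on $G$* is a finite graph $\mathcal G$ whose nodes and links are labeled by nonempty subsets of $V$, subject to two conditions.

- The label of a link is contained in the labels of both its ends.
- For every $\gamma\in\mathbf P$, the nodes and links whose labels contain $\gamma$ form a nonempty tree $T_\gamma$.

Its *width* is the largest size of a label.

Every cluster graph in the sense of [18] satisfies these conditions. Conversely, suppose they hold. Give each node a private one-valued variable, and give each link a one-valued variable shared with its two ends. The result is a cluster graph in the sense of [18] for the set consisting of $\mathbf P$ and all labels. This padding changes neither messages nor free energy.

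Assign each potential to one node of its tree, and let $\phi_v$ be the product of the potentials assigned to $v$. Cluster BP starts from constant messages and updates them in parallel:
$$\mu_{v\to w}(x_{vw})\propto\sum_{x_v\setminus x_{vw}}\phi_v\prod_{u\in N(v)\setminus w}\mu_{u\to v},\qquad b_v\propto\phi_v\prod_{u\in N(v)}\mu_{u\to v}.$$
Its fixed points are stationary points of
$$F(b)=\sum_v\sum_{x_v}b_v\ln\frac{b_v}{\phi_v}-\sum_e\sum_{x_e}b_e\ln b_e$$
over consistent node and link beliefs. This is the generalized Kikuchi approximation of [18]. We define
$$\operatorname{err}(\mathcal G)=\ln Z+\min_bF(b).$$
A lower bound on $\operatorname{err}(\mathcal G)$ therefore applies to every fixed point of Cluster BP or of its convergent version, Cluster CCCP.

## 3 Cluster graphs and their covers

We first settle the construction problem. In [18] a set $\mathbf U$ of clusters is given, and all labels must belong to it. Each maximal cluster must label exactly one node, and $T_\alpha$ must be a tree for every $\alpha\in\mathbf U$.

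Let $a_\alpha$ be the overcounting numbers, defined by $\sum_{\beta\supseteq\alpha}a_\beta=1$. Let $c_\alpha$ be the number of components of $\{\beta\in\mathbf U:\beta\supsetneq\alpha\}$, where comparable clusters are adjacent.

**Proposition 3.1**
*$\mathbf U$ has a cluster graph if and only if $a_\alpha=1-c_\alpha$ for all $\alpha\in\mathbf U$. In that case one can be constructed in polynomial time.*

(Proof) Take one node for each cluster. Join $\alpha$ to one member of each of its $c_\alpha$ components by a link labeled $\alpha$. This is essentially the minimal graph of Pakzad and Anantharam [15]. By induction from the maximal clusters, every $T_\alpha$ is connected. Its nodes outnumber its links by $\sum_{\beta\supseteq\alpha}(1-c_\beta)$. Under the stated condition this equals 1, so $T_\alpha$ is a tree.

Conversely, in any cluster graph for $\mathbf U$, the union of the $T_\beta$ with $\beta\supsetneq\alpha$ is a subforest of $T_\alpha$. Two of these trees meet exactly when their clusters have a common upper bound, so the forest has $c_\alpha$ components. By Proposition 3.1 of [18], its nodes outnumber its links by $\sum_{\beta\supsetneq\alpha}a_\beta=1-a_\alpha$. Q.E.D.

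Now let $\mathcal G$ be a cluster graph on $G$, and let $\mathcal G'\to\mathcal G$ be a covering map. The preimage of $T_\gamma$ consists of disjoint copies of $T_\gamma$. Take the copies of the $T_i$ as vertices and the copies of the $T_{ij}$ as edges. Each copy of $T_i$ contains exactly one copy of $T_{ij}$, so this defines a cover $G'$ of $G$. We give $G'$ the lifted couplings and fields.

The universal cover $\hat{\mathcal G}$, taken componentwise, gives a graph $\hat G$ for which $\hat{\mathcal G}$ is a junction forest. A closed walk in $G$ is *captured* if its lifts to $\hat G$ are closed. We write $N_\ell(\mathcal G)$ for the number of uncaptured cycles of length at most $\ell$.

Equivalently, fix a node $\rho(i)\in T_i$ for each $i$. Replace each step $ij$ of the walk by a walk from $\rho(i)$ through $T_i$ to $T_{ij}$, and then through $T_j$ to $\rho(j)$. The original walk is captured exactly when this *associated walk* is contractible in $\mathcal G$. Since the fundamental group of a graph is free, we have the following facts.

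- A closed walk is captured if every cycle formed from its edges is captured.
- The vertex set of an uncaptured cycle contains an induced uncaptured cycle (split along chords).
- No positive power of an uncaptured walk is captured.

For example, ordinary loopy BP captures no cycle, and a junction tree captures all of them. A cycle contained in one label is always captured.

Call a sequence of $M$-fold covers $\mathcal G_M$ of a fixed $\mathcal G$ *tree-like* if, for every $g$, only $o(M)$ nodes lie on cycles of length at most $g$. In the corresponding graphs $G_M$, all but $o(M)$ balls of any fixed radius agree with those of $\hat G$. The next proposition refines Vontobel's cover formula [19].

**Proposition 3.2**
*There is a tree-like sequence with $\liminf M^{-1}\ln Z(G_M)\ge-\min F$. There is also one with $\limsup M^{-1}\ln Z(G_M)\le-\min F$.*

(Proof) Form $\mathcal G_M$ using an independent uniform permutation for each link. A configuration of $G_M$ assigns a state to every node copy, with agreement across links. Group these assignments by their empirical distributions $b$. A uniform permutation matches two sequences of type $b_e$ with probability $\binom{M}{Mb_e}^{-1}$. Thus
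$$\mathbb E\,Z(G_M)=\sum_b\frac{\prod_v\binom{M}{Mb_v}}{\prod_e\binom{M}{Mb_e}}\prod_{v,x_v}\phi_v(x_v)^{Mb_v(x_v)}=\sum_be^{-MF(b)+O(\ln M)},$$
where $b$ ranges over the polynomially many consistent types. Rational points are dense among consistent beliefs. Letting $M$ run through the factorials, we get $M^{-1}\ln\mathbb E\,Z(G_M)\to-\min F$.

Fix $g$ and $\varepsilon>0$. If $\varepsilon M$ nodes lie on cycles of length at most $g$, then there are $s=\lceil\delta M\rceil$ disjoint such cycles. Here $\delta>0$ is independent of $M$, and we may assume $gs\le M/2$. There are $O(M^j)$ candidate cycles of length $j$. Any $t\le M/2$ prescribed links are all present with probability at most $(2/M)^t$. So this event has probability at most $C^s/s!$, which is smaller than any exponential in $M$.

Since $|\ln Z(G_M)|=O(M)$, conditioning on the complementary event does not change the exponential rate of the mean. Choose covers at or above, respectively at or below, the conditional mean. Then let $g\to\infty$ and $\varepsilon\to0$ slowly. Q.E.D.

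## 4 The error of Cluster BP

### 4.1 The cost of an uncaptured cycle

In a ferromagnet, the errors caused by separated cycles cannot cancel.

**Theorem 4.1**
*Suppose $0<J_0\le J_{ij}\le J_1$ and $|h_i|\le H$. Put $\eta=e^{-2H-2\Delta J_1}\tanh J_0$. Let $\mathcal C$ be a family of induced uncaptured cycles that are pairwise disjoint and nonadjacent. Then*
$$\operatorname{err}(\mathcal G)\ge\sum_{C\in\mathcal C}\ln\big(1+\eta^{|C|}\big). \tag{1}$$
*Consequently, for every $\ell\ge3$,*
$$\operatorname{err}(\mathcal G)\ge\frac{\ln(1+\eta^\ell)}{\ell(\Delta+1)\Delta^\ell}\,N_\ell(\mathcal G). \tag{2}$$

(Proof) Let $W$ be the set of vertices outside the cycles. For $y\in\{\pm1\}^W$, let $w(y)$ be the weight of the fields and edges inside $W$. Let $A_C(y)$ be the $2\times2$ transfer matrix around $C$, with the neighboring spins $y$ acting as additional fields. Then
$$Z=\sum_yw(y)\prod_C\operatorname{tr}A_C(y).$$

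Let $\lambda_C(y)$ be the larger eigenvalue of $A_C(y)$. Its determinant is $\prod_{e\in C}4\sinh J_e\cosh J_e$. Multiplying operator norms gives $\lambda_C\le\prod_{e\in C}2e^{H+\Delta J_1}\cosh J_e$. Therefore
$$\operatorname{tr}A_C(y)=\lambda_C\Big(1+\frac{\det A_C}{\lambda_C^2}\Big)\ge\lambda_C(y)\big(1+\eta^{|C|}\big). \tag{3}$$

Consider an $M$-fold cover $G_M$, and fix the spins $x$ over $W$. The preimage of $C$ is a union of $s_C$ cycles. Let $Z_C(x)$ be its partition function given $x$. We claim that
$$Z_C(x)\le2^{s_C}\prod_{a=1}^M\lambda_C(z^a(x)). \tag{4}$$

Let $\Lambda$ be the product of the larger eigenvalues of the transfer matrices of these $s_C$ cycles, so that $Z_C(x)\le2^{s_C}\Lambda$. Take a prime $Q>M$. Replace each of the cycles by its connected $Q$-fold cover, repeating the fields periodically. The resulting graph $D$ has partition function at least $\Lambda^Q$.

The graph $D$ is also an $M$-fold cover of the connected $Q$-fold cover $C_Q$ of $C$. Take a vertex of $C_Q$ lying over $i\in C$. Since $Q$ is coprime to the covering degrees of the $s_C$ cycles, its fiber in $D$ maps bijectively onto the $M$ copies of $i$ in $G_M$. So for each neighbor $j\in W$ of $i$, this fiber feels each of the $M$ spins over $j$ exactly once.

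Apply the rearrangement inequality to each interaction separately. It bounds the weight of a configuration $\sigma$ on $D$ by $\prod_af_a(z^a(\sigma))$, where $f_a$ is the weight on $C_Q$ with outside spins $z^a(x)$. Ruozzi's inequality gives
$$\Lambda^Q\le\prod_a\operatorname{tr}\big(A_C(z^a(x))^Q\big)\le2^M\prod_a\lambda_C(z^a(x))^Q.$$
Taking $Q$-th roots and letting $Q\to\infty$ proves (4).

Let $g(x)$ be the weight on $G_M$ with all spins over the cycles summed out. It is log-supermodular. By (4) and rearrangement inside $W$,
$$g(x)\le2^{\sum_Cs_C}\prod_a\Big[w(z^a(x))\prod_C\lambda_C(z^a(x))\Big].$$
A second use of Ruozzi's in...equality, together with (3), yields
$$Z(G_M)\le2^{\sum_Cs_C}\Big(Z\prod_C\big(1+\eta^{|C|}\big)^{-1}\Big)^M.$$

Along a tree-like sequence we have $s_C=o(M)$. Indeed, at most $M/q$ components cover $C$ more than $q$ times. Every other component gives a noncontractible closed walk of bounded length in $\mathcal G_M$, because no power of $C$ is captured. There are $o(M)$ of these for each fixed $q$. Proposition 3.2 now proves (1).

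For (2), take a maximal family $\mathcal C$ among cycles of length at most $\ell$. Every uncaptured cycle of length at most $\ell$ meets a member of $\mathcal C$ or a neighbor of one. There are at most $|\mathcal C|\ell(\Delta+1)$ such vertices. Q.E.D.

### 4.2 Captured cycles suffice

Call a vertex $i$ *$r$-good* if all cycles of length at most $2r+1$ in $B_r(i)$ are captured. At most $\Delta^{r+1}N_{2r+1}(\mathcal G)$ vertices are not $r$-good. If $i$ is $r$-good, the fundamental cycles of a breadth-first tree in $B_r(i)$ are captured. Hence $B_r(i)$ is isomorphic to the ball about any lift of $i$ in $\hat G$.

**Theorem 4.2**
*Suppose $0\le J_{ij}\le J_1$ and $h_i\ge0$, and let $r\ge1$.*

*(a) The beliefs of Cluster BP converge. Let $\hat m_i$ be their limiting magnetizations. If all fields are at least $h_0>0$ and $i$ is $r$-good, then $|\hat m_i-m_i|\le\Delta J_1/(h_0r)$.*

*(b) Writing $h+t$ for the result of adding $t$ to every field, we have*
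$$\operatorname{err}(\mathcal G)=\int_0^\infty\sum_i\big(\hat m_i(h+t)-m_i(h+t)\big)\,dt. \tag{5}$$

*(c) $|\operatorname{err}(\mathcal G)|\le n\sqrt{2\pi\Delta J_1/r}+\Delta^{r+1}N_{2r+1}(\mathcal G)$.*

(Proof) Unroll $s$ rounds of message updates, as in [20]. The belief at $v$ is then an exact marginal of a finite Ising model on $\hat G$. This model consists of the potentials assigned to nodes within distance $s$ of a lift of $v$.

By Griffiths' inequality every moment of the belief is nondecreasing in $s$, so the belief converges. The finite models exhaust a component of $\hat G$. Hence $\hat m_i$ is the limit of the magnetizations in growing balls about a lift of $i$. For an $r$-good vertex, Proposition 2.1 places both $m_i$ and $\hat m_i$ in the interval of length $\Delta J_1/(h_0r)$ starting at $m_i^{(r)}$. This proves (a).

For any finite model, integration down from infinite field gives
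$$\ln Z=\sum_{ij}J_{ij}+\sum_ih_i+\int_0^\infty\sum_i\big(1-m_i(h+t)\big)\,dt.$$
By Griffiths, $0\le1-m_i(h+t)\le1-\tanh t\le2e^{-2t}$.

Apply this identity along a tree-like sequence. For $t>0$, Proposition 2.1 shows that the average magnetization over the copies of $i$ tends to $\hat m_i(h+t)$. By dominated convergence, $M^{-1}\ln Z(G_M)$ has the same limit for every such sequence. Proposition 3.2 identifies the limit as $-\min F$. Subtracting proves (b).

For an $r$-good vertex, the integrand in (5) is bounded in absolute value by both $\Delta J_1/(tr)$ and $2e^{-2t}$. Their geometric mean has integral $\sqrt{2\pi\Delta J_1/r}$. Any other vertex contributes at most 1. This proves (c). Q.E.D.

### 4.3 The classification

Call a class $\mathcal F$ of graphs *unrollable* if the following holds. For every $\varepsilon>0$ and $\ell$, there is a $k$ such that each $G\in\mathcal F$ has a cluster graph of width at most $k$ with $N_\ell\le\varepsilon n$.

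In the next theorem, "bounded width achieves" a property means that, for some $k$, every $G\in\mathcal F$ has a cluster graph of width at most $k$ with that property. The number $k$ may depend on the displayed parameters.

**Theorem 4.3**
*For a class $\mathcal F$ of graphs with degrees at most $\Delta$, the following are equivalent.*

1. *$\mathcal F$ is unrollable.*
2. *There are $J>0$ and $h\in\mathbb R$ such that, for every $\varepsilon>0$, bounded width achieves $|\operatorname{err}|\le\varepsilon n$ for the model with all couplings $J$ and all fields $h$.*
3. *For all $\varepsilon,J_1,h_0>0$, bounded width achieves the following simultaneously for all models with couplings in $[0,J_1]$. If the fields are nonnegative, then $|\operatorname{err}|\le\varepsilon n$. If they are at least $h_0$, then $\sum_i|\hat m_i-m_i|\le\varepsilon n$.*
4. *For all $\varepsilon,J_1>0$ with $\Delta\tanh J_1<1$, bounded width achieves the following simultaneously for all models with $|J_{ij}|\le J_1$ and arbitrary fields. The magnetizations of Cluster BP converge, and $\sum_i|\hat m_i-m_i|\le\varepsilon n$.*

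(Proof) For 1⇒3, use Theorem 4.2, choosing first $r$ large and then $N_{2r+1}/n$ small. The implication 3⇒2 is immediate, and 2⇒1 follows from (2).

For 1⇒4, put $\alpha=\Delta\tanh J_1$. We use Dobrushin's comparison theorem [11, Chapter 8]. It shows that two models with these degree and coupling bounds that agree on $B_r(i)$ have magnetizations at $i$ within $2\alpha^r/(1-\alpha)$. Applied to the unrolled models in the proof of Theorem 4.2, this gives convergence. Applied to those models and $G$, it bounds the error at every $r$-good vertex. Choose $r$ and $N_{2r+1}$ as before.

For 4⇒2, take a small $J>0$ and $h=0$. The integrand in (5) has absolute value at most $n\min(\varepsilon,2e^{-2t})$. Hence $|\operatorname{err}|\le n\sqrt{2\varepsilon}$. Q.E.D.

## 5 Unrollable graphs

### 5.1 Special cases

We use one construction repeatedly. If no label contains both ends of an edge $ij$, we may *attach* the edge. That is, we add a node labeled $\{i,j\}$ and join it to $\rho(i)$ and $\rho(j)$ by links labeled $\{i\}$ and $\{j\}$. Cycles captured before remain captured.

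A class is *hyperfinite* [6] if, for every $\varepsilon>0$, each member can be split into components of uniformly bounded size by deleting at most $\varepsilon n$ edges. A hyperfinite class of bounded degree is unrollable: take the components as nodes and attach the remaining edges.

**Proposition 5.1**
*Let $\mathcal F$ have bounded degree. Suppose that for every $\varepsilon>0$ there is an $R$ with the following property. For every $g$, all but finitely many $G\in\mathcal F$ admit a graph $Y$ on $V$ such that*

- *$Y$ has degrees at most $R$ and girth greater than $g$;*
- *all but $\varepsilon n$ edges of $G$ join vertices at $Y$-distance at most $R$.*

*Then $\mathcal F$ is unrollable.*

(Proof) Given $\ell\ge3$, take $g=4\ell R$. Use $Y$ as the cluster graph. Label each node by its $Y$-ball of radius $R$, and each link by the intersection of the labels of its ends.

Then $T_i$ is a ball in $Y$, hence a tree. If $T_i\cap T_j$ is nonempty, it is a tree, because both balls lie in the tree of radius $3R$ about $i$. Attach the edges of $G$ for which the intersection is empty.

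Consider a cycle of length at most $\ell$ that avoids the exceptional edges. Its associated walk stays in a $Y$-ball of radius $(\ell+1)R$, which is a tree. So it is captured, and $N_\ell\le\varepsilon\Delta^\ell n$. For the finitely many remaining graphs, use a single node. Q.E.D.

**Proposition 5.2**
*Fix a regular tiling of the hyperbolic plane by compact polygons. The graphs of its quotients on closed surfaces, along any sequence with injectivity radius tending to infinity, form an unrollable class.*

(Proof) We verify the hypothesis of Proposition 5.1 by a finite version of the dual forest method of [3]. Let $j_0<j_1$ be integers, and suppose the injectivity radius is large compared with $2^{j_1}$ and $g$.

For $j_0\le j\le j_1$, choose a maximal $2^j$-separated set $S_j$ in the dual graph. Balls in the tiling grow at least quadratically, so $|S_j|=O(4^{-j}n)$. For $j<j_1$, join every face of $S_j$ to $S_{j+1}$ by a shortest path. Let $A$ consist of these paths and $S_{j_1}$. Then $|A|=O(2^{-j_0}n)$, and every face is within distance $2^{j_0}$ of $A$.

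Every component of $A$ meets $S_{j_1}$. Take a spanning forest of $A$ rooted at $S_{j_1}$, and extend it to all faces along shortest paths to $A$. Let $Y_0$ consist of the edges of $G$ not crossed by this forest.

A face outside $A$ has a number of descendants bounded in terms of $j_0$. The boundary modulo 2 of that face and its descendants consists of the edge shared with its parent and of edges of $Y_0$. So this edge has a detour in $Y_0$ of length at most some $R=R(j_0)$. Thus all but $O(2^{-j_0}n)$ edges of $G$ join vertices at $Y_0$-distance at most $R$.

A cycle of $Y_0$ of length at most $g$ bounds a disc whose diameter is bounded in terms of $g$. The forest does not cross the cycle, so the disc contains a root. There are therefore $O_g(4^{-j_1}n)$ such cycles. Delete one edge from each to obtain $Y$. This spoils $O_{g,R}(4^{-j_1}n)$ detours.

Choose $j_0$ from $\varepsilon$, and then $j_1$ from $\varepsilon$, $R$ and $g$. Q.E.D.

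### 5.2 A homological obstruction

Homology is taken modulo 2. Let $X$ be a finite two-dimensional complex, obtained from a graph $Y$ by attaching cells along cycles of length at most $L$.

Call $X$ *$K$-locally acyclic* if every connected set $A$ of at most $K$ vertices can be assigned a subcomplex $X(A)$ such that

- $X(A)$ contains all vertices, edges and cells spanned by $A$;
- $H_1(X(A))=H_2(X(A))=0$;
- $X(A)\subseteq X(A')$ whenever $A\subseteq A'$.

Suppose the vertices of $Y$ are vertices of $G$, and each edge of $Y$ is represented by a path of length at most $R$ in $G$. The boundary of each cell is then a closed walk in $G$. We call the cell captured if this walk is.

**Theorem 5.3**
*If $X$ is $k\Delta^{RL+1}$-locally acyclic, then every cluster graph on $G$ of width at most $k$ leaves at least $\dim H_2(X)$ cells uncaptured.*

(Proof) Deleting a cell lowers $\dim H_2$ by at most 1. So it suffices to show that a 2-cycle $z$ made of captured cells is zero.

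Lift the vertices and edge paths of $Y$ to $\hat G$. The cells of $z$ also lift, because they are captured. All their lifts together form a locally finite 2-cycle $\hat z$. Choose a base vertex $i$ in each cell of $z$. Assign each lift of that cell to the corresponding lift of the node $\rho(i)$ in $\hat{\mathcal G}$.

For a node or link $u$ of $\hat{\mathcal G}$, let $A_u$ be the set of lifted vertices of $Y$ within $\hat G$-distance $RL$ of its label. These sets have three properties.

- $|A_u|\le k\Delta^{RL+1}$.
- A cell assigned to a node $v$ has all its vertices in $A_v$.
- For a fixed vertex $y$, the nodes and links $u$ with $y\in A_u$ form a subtree. Indeed, they are the union of the trees of the vertices in a connected ball of $\hat G$.

A link $e$ divides its component of $\hat{\mathcal G}$ into two sides. Let $\gamma_e$ be the boundary of the part of $\hat z$ assigned to one side. Both sides give the same result. An edge of $\gamma_e$ belongs to cells assigned to both sides, so by the subtree property its ends lie in $A_e$. Hence $\gamma_e$ is a finite 1-cycle on $A_e$. If $z_v$ is the part of $\hat z$ assigned to $v$, then
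$$\partial z_v=\sum_{e\ni v}\gamma_e. \tag{6}$$

The construction is invariant under deck transformations. Projecting to $X$ therefore gives objects $A_v,A_e,z_v,\gamma_e$ indexed by the nodes and links of $\mathcal G$ itself. They satisfy (6), and $z=\sum_vz_v$.

For each component $A$ of the subgraph of $Y$ induced on $A_e$, fill the part of $\gamma_e$ on $A$ by a 2-chain in $X(A)$. Let $\varphi_e$ be the sum of these fillings. Since $A_e\subseteq A_v$ when $e\ni v$, equation (6) shows that
$$z_v+\sum_{e\ni v}\varphi_e$$
is a sum of 2-cycles, one in $X(A)$ for each component $A$ of $A_v$. Each of these vanishes, because $X(A)$ is at most two-dimensional and $H_2(X(A))=0$.

Finally sum over $v$. Every $\varphi_e$ occurs twice, so $z=0$. Q.E.D.

### 5.3 Products

We write $G\times H$ for the Cartesian product. The next proposition is a finite analogue of the existence of free subrelations in nonamenable groups [9].

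**Proposition 5.4**
*Suppose $\mathcal F$ has bounded degree and is not hyperfinite. There are $R$ and $\delta>0$ such that, for every $K$, some $G\in\mathcal F$ carries a graph $Y$ on a subset of its vertices with the following properties. Its edges join vertices at $G$-distance at most $R$, its girth exceeds $K$, and $\dim H_1(Y)\ge\delta n$.*

(Proof) There is an $\varepsilon>0$ such that, for every $s$, some $G\in\mathcal F$ cannot be split into components of size at most $s$ by deleting at most $\varepsilon n$ edges.

From such a graph, repeatedly remove a nonempty set $A$ with $|A|\le s$ whose edge boundary in the remaining graph is at most $\varepsilon|A|/2$. Let $S$ be what is left. Deleting these boundaries and all edges inside $S$ splits $G$ into components of size at most $s$. Hence $\varepsilon n/2+\Delta|S|/2>\varepsilon n$, so $|S|>\varepsilon n/\Delta$.

Let $P$ be the random walk on $S$ that crosses each edge with probability $1/(2\Delta)$ and otherwise stays put. It is symmetric and positive semidefinite. Every set of at most $s$ vertices has conductance at least $\Phi=\varepsilon/(4\Delta)$. By Cheeger's inequality for killed walks [14], the restriction of $P$ to any such set has norm at most $1-\Phi^2/2$. Restricting to a ball gives
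$$P^t(i,j)\le(1-\Phi^2/2)^t\qquad\text{whenever }\Delta^{t+1}\le s.$$

Choose $R$ with $(1-\Phi^2/2)^R\le0.01$, and take $s=\Delta^{RK+1}$. Join distinct $i,j\in S$ independently with probability $6P^R(i,j)$. The expected number of edges is at least $2.97|S|$. For $3\le q\le K$, the expected number of cycles of length $q$ is at most
$$6^q\sum_iP^{Rq}(i,i)\le0.06^q|S|.$$
Delete one edge from each such cycle. In some outcome at least $2|S|$ edges remain, and then $\dim H_1(Y)\ge|S|$. Q.E.D.

**Theorem 5.5**
*Let $\mathcal F$ and $\mathcal H$ be nonempty classes of nonempty graphs of bounded degree. The class $\{G\times H:G\in\mathcal F,\ H\in\mathcal H\}$ is unrollable if and only if both classes are unrollable and at least one is hyperfinite.*

(Proof) Suppose $\mathcal F$ is unrollable and $\mathcal H$ is hyperfinite. Split $H$ into components of bounded size by deleting at most $\varepsilon|H|$ edges. For each component $B$, take a copy of a cluster graph $\mathcal G$ on $G$ and replace every label $\alpha$ by $\alpha\times B$. Attach the edges running between components.

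A cycle within $G\times B$ is captured exactly when its projection to $G$ is. The number of uncaptured cycles of length at most $\ell$ is therefore
$$O\big(\varepsilon|G||H|+N_\ell(\mathcal G)|H|\big),$$
with a constant depending only on $\ell$ and the degrees. So the product class is unrollable.

Conversely, suppose the product class is unrollable. Intersect all labels with a layer $G\times\{y\}$, discarding empty nodes and links. This gives a cluster graph on $G$ that captures the same cycles of that layer. Averaging over $y$ shows that $\mathcal F$ is unrollable. The same holds for $\mathcal H$.

Suppose neither class is hyperfinite, and fix a width $k$. Proposition 5.4 supplies graphs $Y_1$ on some $G$ and $Y_2$ on some $H$, with girth greater than any prescribed $K$. We may use common constants $R,\delta$, independent of $K$.

Let $X=Y_1\times Y_2$ with its squares filled. For a connected set $A$ of at most $K$ vertices, both projections induce trees. Taking their product as $X(A)$ shows that $X$ is $K$-locally acyclic. By the Künneth formula,
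$$\dim H_2(X)=\dim H_1(Y_1)\dim H_1(Y_2)\ge\delta^2|G||H|.$$

For $K$ large, Theorem 5.3 gives at least this many uncaptured squares. The boundary walk of each contains an uncaptured cycle of length at most $4R$. Each cycle arises from a number of squares bounded in terms of $R$ and the degrees. Thus $N_{4R}\ge c|G||H|$ with $c>0$ independent of $k$, a contradiction. Q.E.D.

For regular factors, the obstruction gives the exact leading term of the error.

**Corollary 5.6**
*For each $d\ge3$ there are $C,t_0>0$ with the following property. Let $G$ be a product of two connected $d$-regular graphs. Give it zero fields and constant coupling $J$, where $0<t=\tanh J<t_0$.*

*(a) For every $k$, if both girths are large enough in terms of $k$ and $d$, every cluster graph of width at most $k$ satisfies*
$$\operatorname{err}/n\ge(d/2-1)^2t^4-Ct^6.$$

*(b) If both girths are large enough in terms of $t$, some cluster graph of width bounded in terms of $d$ and $t$ satisfies*
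$$\operatorname{err}/n\le(d/2-1)^2t^4+Ct^6.$$

(Proof) Consider any graph with degrees at most $2d$, no cycles of length 3 or 5, and $c_4$ cycles of length 4. For small $t$, the convergent high-temperature expansion [7, Chapter 5] gives
$$\ln Z=n\ln2+|E|\ln\cosh J+c_4t^4+O_d(nt^6).$$
Apply this to $G$ and to both sequences of Proposition 3.2. A captured 4-cycle has $M$ closed lifts, and an uncaptured one has $o(M)$. Hence
$$\operatorname{err}=N_4t^4+O_d(nt^6).$$
Theorem 5.3, applied to $G$ with its squares filled, gives $N_4\ge(d/2-1)^2n$. This proves (a).

For (b), put $s=\lceil t^{-2}\rceil$. By cutting a spanning tree, partition each factor into connected sets with between $s$ and $(d+1)s$ vertices. A factor with $n'$ vertices then has at most $(d/2-1+1/s)n'$ edges between different sets.

Take the products of these sets as nodes. For each adjacent pair of products, add a node labeled by their union. Link it to both, labeling each link by the corresponding product. This is a cluster graph. A square lies in a label unless both its directions run between different sets. Thus $N_4\le(d/2-1+1/s)^2n$. Q.E.D.

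## 6 Related work and discussion

Cluster BP is a form of the generalized distributive law on junction graphs [2]. The closest result on its accuracy is the theorem of Dembo and Montanari [4] for ordinary BP on locally tree-like graphs. Theorem 4.3 identifies how far such a theorem extends when bounded clusters are allowed, and supplies the converse. Koehler [13] proved that ordinary BP, suitably initialized, finds the Bethe optimum of a ferromagnet with nonnegative fields on any graph. That result concerns optimization, whereas ours concerns the distance from the optimum to $\ln Z$.

Ruozzi [17] proved that the Bethe approximation bounds the partition function of a log-supermodular model from below, using the covers of [19]. Theorem 4.1 adds a definite gap for each of a family of separated uncaptured cycles. The role of the second transfer eigenvalue for a single loop goes back to Weiss [20]. Gelfand and Welling [10] connect the choice of regions for generalized BP with cycle bases.

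The passage between decompositions modeled on graphs and tree decompositions of covers also underlies [5]. Section 5 borrows ideas from measured group theory. The hypothesis of Proposition 5.1 is an approximate form of treeability for graph sequences [6]. Theorem 5.3 parallels Gaboriau's vanishing theorem for the higher $\ell^2$-Betti numbers of treeable relations [8]. The negative half of Theorem 5.5 parallels the theorem of Pemantle and Peres on nonamenable products [16]. The parallel is not exact, since graphs of large girth multiplied by long cycles are unrollable.

Our results have three limits. They do not cover strongly coupled frustrated models. We do not know whether the homological obstruction is the only obstruction to unrollability. Finally, Proposition 3.1 constructs a cluster graph from given clusters, but does not find the clusters that capture the most cycles.

## 7 Conclusion

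On graphs of bounded degree, we have characterized when Cluster BP with bounded clusters is arbitrarily accurate for Ising ferromagnets with nonnegative fields and for weakly coupled Ising models. The condition is unrollability, which depends on the graphs alone. It holds for regular hyperbolic lattices of growing injectivity radius. It fails for every product of two bounded-degree classes that are not hyperfinite. For homogeneous ferromagnets on those products, no bounded cluster size removes the error left by the sum-product rule.
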